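# The Exact Sample Complexity of Learning to Parse Uniform-Depth Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sentences are needed to learn a grammar whose parse trees are never shown? The varying-tree Random Hierarchy Model of Parley, Cagnetta and Wyart makes this question quantitative. With $v$ symbols per level and depth $L$, their moment-based algorithm has sample complexity of order $v^{L+2}$. We determine the optimal sample complexity in the same regime: fixed depth, arbitrary rule densities in $(0,1)$, and $v\to\infty$. Let $N=\Theta(v^3)$ be the number of ternary rules per level and $p_3$ the probability of a ternary branching. We *(i)* prove that, given $(N/p_3)(\ln N+\ln\ln N+c)$ labelled sentences, the best possible probability of recovering every rule converges to $\exp(-\kappa e^{-c})$, where $\kappa$ is an explicit measure of ambiguity; *(ii)* attain this limit with a polynomial-time algorithm; and *(iii)* show that classification within any fixed margin of the Bayes error needs only $O(N)$ sentences, and find the exact exponential rate of the learning curve.

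## 1. Introduction

A learner who is shown parse trees can copy production rules from them. A learner who is shown only sentences faces a circular problem: rules are needed to find the constituents, and constituents are needed to find the rules. Ambiguity adds to the difficulty, since even the correct rules may give a sentence many parses. It is natural to ask how much data these obstacles cost.

The Random Hierarchy Model (RHM) of Cagnetta et al. (2024) is a layered grammar with random rules and a fixed tree. Parley et al. (2026) made the tree random by giving each symbol $m_2=f_2v$ binary rules and $m_3=f_3v^2$ ternary rules, used with total probabilities $p_2$ and $p_3$. The densities $f_2,f_3$ control the ambiguity. Their algorithm infers the rules from covariances between the root label and short substrings. At fixed depth $L$ and large $v$, it resolves these covariances from a number of sentences of order

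$$
(p_2^2/2)^{1-L}\,v\,m_3\,m_2^{L-1}=\Theta(v^{L+2}). \tag{1}
$$

For comparison, each level has only $N=vm_3=\Theta(v^3)$ ternary rules. With visible trees, learning would be a coupon-collector problem, solved after about $(N/p_3)\ln N$ sentences. We show that hiding the trees changes only the second-order term of this quantity.

### 1.1. Our contribution

(i) We find the limiting law of exact recovery (Theorem 7). For every $L\ge2$ and all $f_2,f_3\in(0,1)$, the optimal success probability with

$$
P=\frac{N}{p_3}\big(\ln N+\ln\ln N+c\big)
$$

sentences tends to $\exp(-\kappa e^{-c})$. The threshold is smaller than (1) by a factor of order $v^{L-1}/\ln v$. The depth and the binary density enter only through $\kappa$. No low-ambiguity assumption is made.

(ii) We attain this limit in polynomial time. There is thus no gap between statistical and efficient learning, even inside the critical window.

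(iii) We show that root classification needs no logarithmic factor (Theorem 8). With $\alpha N$ sentences and $v\to\infty$, the optimal excess over the Bayes error decays with $\alpha$ as $e^{-(p_3+o(1))\alpha}$. The same algorithm attains this rate.

### 1.2. Previous works

**Varying trees.** The closest work is Parley et al. (2026). They analyse their algorithm with population covariances, and derive (1) as the sample size at which individual covariance rows rise above the noise. They conjecture, with experimental support, that trained deep networks follow the same scaling. They do not give a lower bound over all learners.

**Fixed trees.** For the RHM with $m$ rules per symbol, Ren et al. (2026) prove that layerwise gradient descent succeeds with $m^{(1+o(1))L}$ samples, and ask about unknown topologies. Korchinski et al. (2026) recover the hierarchy below the root from $\widetilde O(vm^3)$ samples, under balance, separation and clustering-stability assumptions. Our first stage uses their idea of clustering tuples by a neighbouring context at the same latent level. For dense binary rules their bound is $\widetilde O(v^4)$, which exceeds our whole budget. Proposition 3 lowers it to $O(v^3)$ at fixed depth.

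**Other ingredients.** Starting from short sentences is an established heuristic (Elman, 1993; Spitkovsky et al., 2010). So is proposing a rule that completes a partial parse (Nakamura & Matsumoto, 2005). Our votes are a Boolean version of inside–outside counts (Baker, 1979). Projecting fresh data onto an estimated singular subspace comes from spectral graph partitioning (McSherry, 2001; Vu, 2018). The scale $N(\ln N+\ln\ln N+c)$ is that of collecting every coupon twice (Newman & Shepp, 1960; Erdős & Rényi, 1961).

## 2. Varying-tree Random Hierarchy Model

### 2.1. Generative Model

We restate the model of Parley et al. (2026). Each level $0,\dots,L$ has alphabet $[v]$.

**Definition 1 (Varying-tree RHM).** A grammar $g$ consists of maps

$$
g_\ell:[v]^2\cup[v]^3\to[v]\cup\{\bot\},\qquad \ell=1,\dots,L.
$$

If $g_\ell(\tau)=z\neq\bot$, the tuple $\tau$ is *grammatical* and $z\to\tau$ is a *level-$\ell$ rule*. Independently for each $\ell$ and $s\in\{2,3\}$, the restriction of $g_\ell$ to $[v]^s$ is uniform among the maps under which each $z\in[v]$ has exactly $m_s=f_sv^{s-1}$ preimages.

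To generate an example, draw a uniform label $y$ at level $0$. Each symbol at level $\ell-1$ chooses arity $s$ with probability $p_s$, and is rewritten by a uniform choice among its $m_s$ level-$\ell$ rules of that arity. The example is $(x,y)$, where $x$ is the string at level $L$.

A *shape* is an ordered tree with arities $2$ and $3$ whose leaves all lie at depth $L$. A derivation has shape $T$ with probability $\pi(T)=\prod_u p_{s(u)}$, where $u$ runs over the internal nodes and $s(u)$ is the arity.

Place a string $x$ on the leaves of $T$ and apply the maps $g_\ell$ upwards, letting $\bot$ propagate. This gives every node a *value*. Write $T(x)$ for the value of the root. Since $\sum_u(s(u)-1)=|x|-1$,

$$
\mathbb P_g\{T,x,y\}=v^{-|x|}\,w(T)\,\mathbf 1\{T(x)=y\},
\qquad w(T):=\prod_u\frac{p_{s(u)}}{f_{s(u)}}. \tag{2}
$$

### 2.2. Local Ambiguity

Suppose that a level-1 ternary rule is used in just one training sentence, and that all other rules are known. The sentence may have a second parse up to level 1, ending in a triple that no rule uses. The learner must then guess which triple belongs to the missing rule. The following constant will turn out to be the limiting error of the best guess.

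A *block* is the subtree rooted at an internal node of a shape, together with the interval of leaves it covers. Different shapes can share blocks, and a shape is itself a block.

**Definition 2 (Ambiguity constant).** Draw $T$ from $\pi$, conditioned on a ternary root. Consider the blocks of all shapes with as many leaves as $T$. Declare the blocks of $T$ open. Declare every other block open independently with probability $f_s$, where $s$ is the arity of its top node, and closed otherwise.

Let $\mathcal C$ consist of $T$ and of every shape with a ternary root that is closed while all its proper sub-blocks are open. Set

$$
\beta(\mathcal C):=\frac{\max_{T'\in\mathcal C}w(T')}{\sum_{T'\in\mathcal C}w(T')},
\qquad \kappa:=1-\mathbb E\,\beta(\mathcal C).
$$

The constant $\kappa$ is a finite sum, continuous in $f_2,f_3$. It lies in $(0,1)$ for $L\ge2$, because reordering unequal subtrees of the root gives a shape that joins $\mathcal C$ with positive probability. For $L=2$, Appendix D.4 gives

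$$
\kappa=p_2p_3\,\xi\,(2+p_2f_2+p_3f_3-\xi),\qquad \xi:=f_2f_3(1-f_3). \tag{3}
$$

### 2.3. Notation & Learning Task

We fix $L\ge2$ and $p_2,p_3>0$ with $p_2+p_3=1$. We let $v\to\infty$ with $f_2,f_3$ converging to limits in $(0,1)$, at which $\kappa$ is evaluated. Put

$$
N:=vm_3,\qquad \langle s\rangle:=2p_2+3p_3>2,\qquad P_{\max}:=\lfloor 2N\ln N/p_3\rfloor .
$$

Constants $C$, and those implicit in $O(\cdot)$, may depend on the fixed parameters. "With high probability" means with probability $1-o(1)$ over the grammar, the data and the learner's coins.

The learner knows $v,L,m_s,p_s$ and receives $P$ independent examples. We consider two goals.

- **Exact recovery.** Output all rules, up to a renaming of the symbols at each hidden level $1,\dots,L-1$. The inside algorithm then computes exact posteriors over labels and shapes.
- **Root classification.** Output a classifier $\hat y$ with small excess error
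$$
\mathcal E:=\mathbb E\Big[\mathbb P_g\{\hat y(x)\ne y\}-\min_h\mathbb P_g\{h(x)\ne y\}\Big].
$$

## 3. Learning Algorithm and Sample Complexity

The question we answer is the following.

**Q.** *How many examples do these goals require, and can an efficient learner manage with that many?*

The factor $m_2^{L-1}$ in (1) arises because a correlation with the root is averaged over the unknown rules along a branch. If the other rules of a derivation are known, no such averaging is needed. We therefore learn the binary rules at all levels first, and then use them to test ternary rules one at a time.

> **Algorithm 1: Learning algorithm**
>
> **Input:** $P$ examples, of which at most $P_{\max}$ are kept.
>
> 1. **Binary rules.** Obtain $\mathcal R_0$ from Algorithm 2.
> 2. **Ternary rules.** For $k=1,2,3$, form $\mathcal R_k$ by adding to $\mathcal R_{k-1}$ every candidate for which at least five examples vote relative to $\mathcal R_{k-1}$ (Definition 4).
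> 3. **Classifier.** Let $\hat y(x)$ maximize the inside probability of $x$ over root labels, using the rules $\mathcal R_3$ with weights $p_s/m_s$.
> 4. **Rare rules.** Call $(x,y)$ an *orphan* if $\mathcal R_3$ cannot derive $x$ from $y$. Let $W_x(\tau)$ be the inside probability of $x$ given the level-1 string $\tau$. For each label $y$ carried by an orphan, add the rule $y\to\tau$, where $\tau$ maximizes $\prod_{\text{orphans }(x,y)}W_x(\tau)$ among the triples not used by level-1 rules of $\mathcal R_3$. Break ties uniformly at random.
>
> **Output:** the rule set and $\hat y$.

**Binary rules.** A sentence of length $2^L$, which we call *minimal*, has only binary branchings. In such a sentence, two pairs with the same parent have the same distribution of neighbouring pairs. This distribution has $v^2$ coordinates, and we can afford only $O(v)$ observations per pair. We therefore first reduce its dimension.

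> **Algorithm 2: SeedBinary**
>
> Let $K$ be a large integer constant and $\Delta:=\sqrt{1-f_2}/(2m_2)$. Every batch below consists of new minimal sentences. Abort if they run out.
>
> For $\ell=L,\dots,2$:
>
> 1. Use the rules already found to rewrite the sentences up to level $\ell$. Let $I,I'\in[v]^2$ be the pairs in positions $(1,2)$ and $(3,4)$.
> 2. From a batch of size $\mathrm{Poisson}(Kv^3)$, form the $v^2\times v^2$ matrix $A$ with $A_{ij}=1$ if $(I,I')=(i,j)$ occurs, and $A_{ij}=0$ otherwise. Let $\Pi$ project onto the span of its top $v$ right singular vectors.
> 3. For each standard basis vector $e_j$, put $\psi_j=\Pi e_j$ if $\|\Pi e_j\|^2\le v^{-1/2}$, and $\psi_j=0$ otherwise.
> 4. From a batch of size $Kv^3$, compute for each observed $i$ the average $\hat u_i$ of $\psi_{I'}$ over the sentences with $I=i$.
> 5. Join $i$ and $i'$ if $\|\hat u_i-\hat u_{i'}\|\le\Delta/2$. Give each connected component its own parent symbol.
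>
> Finally, read the level-1 binary rules from the labels of a batch of size $Kv^3$.

**Proposition 3 (Correctness of SeedBinary).** *There are constants $K$ and $C$ such that, if $P\ge Cv^3$, Algorithm 2 recovers all binary rules with high probability, up to a renaming of hidden symbols.*

The proof is in Appendix B. The later steps commute with renaming, so we identify the recovered symbols with the true ones.

**Ternary rules.** A *candidate* is any expression $r=(z\to\tau)$ with $z\in[v]$ and $\tau\in[v]^3$, at a specified level $\ell$. It is *false* if $g_\ell(\tau)\ne z$.

**Definition 4 (Vote).** An example $(x,y)$ *votes for $r$ relative to a rule set $\mathcal R$* if there is a derivation of $x$ from $y$ in which one designated node uses $r$ and all other internal nodes use rules of $\mathcal R$.

An example can vote for several candidates, and most of them may be false. However, false votes are spread over $\Theta(v^4)$ candidates, whereas true votes fall on $\Theta(v^3)$ rules.

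**Proposition 5 (False candidates are rejected).** *If $P\le P_{\max}$, then with probability $1-O(\ln^5v/v)$ no false candidate receives five votes relative to the full set of true rules.*

Votes are monotone in $\mathcal R$. On this event, a round of voting that starts from true rules therefore adds only true rules. The first round finds most ternary rules, through derivations with a single ternary node. After that, most occurrences of a missing rule yield a vote.

**Proposition 6 (True rules are accepted).** *Fix $\eta\in(0,1/3)$. There is a constant $\alpha_\eta$ such that the following holds for $\alpha_\eta N\le P\le P_{\max}$. On an event $\Omega$ of probability $1-o(1)$, the set $\mathcal R_0$ is correct and $\mathcal R_3$ contains only true rules. Moreover, the number $D_\ell$ of level-$\ell$ ternary rules missing from $\mathcal R_2$ satisfies*

$$
\mathbb E[D_\ell\mathbf 1_\Omega]\le \eta^{-4}N\exp\!\Big(-(1-3\eta)\,p_3\langle s\rangle^{\ell-1}\frac PN\Big). \tag{4}
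$$

Both propositions are proved in Appendix C.

**Running time.** A vote is decided by chart parsing, with one extra bit per chart entry recording whether the designated node has been used. There are $Lv^4$ candidates. The remaining work consists mainly of inside computations and $L-1$ singular value decompositions. The running time is polynomial in $v$ and the maximal sentence length $3^L$, with an exponent independent of $L$.

### 3.1. Optimal Sample Complexity

**Theorem 7 (Limit law for exact recovery).** *Let*

$$
P=\frac N{p_3}\big(\ln N+\ln\ln N+c_v\big),\qquad c_v\to c\in[-\infty,\infty].
$$

*The largest probability of exact recovery over all learners, with no limit on computation, converges to*

$$
\exp(-\kappa e^{-c}).
$$

*The probability that Algorithm 1 achieves exact recovery converges to the same limit.*

In particular, exact recovery has a sharp threshold at $P^*=(3+o(1))(f_3/p_3)\,v^3\ln v$.

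The proof, in Appendix D, explains the form of the limit. By (4), the rules at levels $\ell\ge2$ are all known before the threshold. At level 1, two occurrences identify a rule. The number of rules that occur only once is asymptotically Poisson with mean $e^{-c}$, and each of them is misidentified with probability $\kappa$.

A few missing rules have little effect on classification, which is consequently cheaper.

**Theorem 8 (Learning curve for root classification).** *Let $P=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed. For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, independent of $\alpha$, such that Algorithm 1 satisfies*

$$
\limsup_{v\to\infty}\mathcal E\le C_\varepsilon\,e^{-(1-\varepsilon)p_3\alpha}.
$$

*Every learner satisfies*

$$
\liminf_{v\to\infty}\mathcal E\ge p_3^{(3^L-1)/2}\,e^{-p_3\alpha}.
$$

Thus, taking $v\to\infty$ and then $\delta\to0$, the sample size $(1+o(1))(N/p_3)\ln(1/\delta)$ is necessary and sufficient for excess error $\delta$. The proof is in Appendix E.

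## 4. Conclusion

At fixed depth and large vocabulary, the varying-tree RHM can be learned efficiently from as many sentences, to leading order, as would be needed with visible parse trees. Ambiguity means that a rule must be seen twice to be identified reliably, which accounts for the $\ln\ln N$ term.

The scaling $v^{L+2}$ that Parley et al. (2026) report for deep networks is therefore not forced by the data or by computational cost. It would be interesting to know whether a standard network can be trained to reach the optimum. One reason to hope so is that an example votes for $r$ exactly when its inside probability has a positive derivative in the weight of $r$.

## Limitations

The limits are not uniform in $L$. Algorithm 2 uses only a fraction $p_2^{2^L-1}$ of the sentences, so the asymptotic regime of Theorem 7 requires a very large vocabulary when $L$ is large. We do not treat densities tending to $0$ or $1$. Our results concern optimal learners, and they do not settle the conjecture of Parley et al. about trained networks.

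## Appendix A. Model Properties

### A.1. Marginals of the symbols

**Lemma 9.** *Fix a grammar, a shape, and $k$ nodes none of which is an ancestor of another. Given the shape, these nodes carry any prescribed symbols with probability at most $Cv^{-k}$.*

*Proof.* Prune the shape below the $k$ nodes, leaving a tree with $d$ leaves. The symbols on these leaves determine the symbols of all its nodes. Each assignment to the leaves therefore has probability at most $v^{-1}\prod_u m_{s(u)}^{-1}\le Cv^{-d}$. Sum over the other $d-k$ leaves. ∎

Call a grammar *regular* if the following hold at every level.

- **(R1)** For each arity $s$, position $i$ and symbol $a$, the number of grammatical $s$-tuples with $a$ in position $i$ is within $v^{-1/3}m_s$ of $m_s$.
- **(R2)** For all $z\ne z'$, at least $f_2(1-f_2)v/2$ symbols $b$ make $(z,b)$ grammatical and $(z',b)$ ungrammatical.

**Lemma 10.** *The grammar is regular with high probability. For a regular grammar and any given shape, each node carries each symbol with probability $(1+o(1))/v$, uniformly.*

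*Proof.* The grammatical $s$-tuples of a level form a uniform subset of size $f_sv^s$. Such a subset is obtained by including tuples independently with probability $f_s$ and conditioning on the size. That size is the mode of the binomial law, so the conditioning event has probability at least $1/(v^s+1)$.

Without the conditioning, Hoeffding's inequality shows that each requirement fails with probability at most $2e^{-v^{1/3}/C}$. There are polynomially many requirements, which proves the first claim.

The $i$-th child of an $s$-ary node carries $a$ with probability $m_s^{-1}\sum_\tau\mathbb P_g\{\text{the parent carries }g_\ell(\tau)\}$. Here the sum runs over grammatical $s$-tuples with $\tau_i=a$. The second claim follows from (R1) by induction from the uniform root. ∎

### A.2. Revealing the grammar step by step

An *exploration* of length $n\le v^{1/3}$ starts by reserving at most $n$ symbols. It then performs at most $n$ adaptively chosen steps of the following kinds, and keeps a record of the entries of $g$ it has seen.

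- **Draw.** Output a uniform symbol.
- **Expand** $z$ at level $\ell$ with arity $s$. Output a uniform $\tau\in[v]^s$ with $g_\ell(\tau)=z$, and record this entry.
- **Evaluate** a tuple $\tau$ not yet recorded at level $\ell$. Output $g_\ell(\tau)$, and record this entry.

The *ideal law* of a draw is uniform on $[v]$, and that of an expansion is uniform on $[v]^s$. The ideal law of an evaluation of an $s$-tuple is $\bot$ with probability $1-f_s$, and a uniform symbol otherwise.

A step is *clean* if its output symbols are distinct from one another, from the reserved symbols, from its input, and from all symbols occurring in earlier steps. Symbols are compared as elements of $[v]$, regardless of level. An output $\bot$ is always clean.

**Lemma 11.** *Given any history, the output of the next step is within total variation distance $O(n/v)$ of its ideal law. The step is clean with conditional probability $1-O(n/v)$.*

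*Proof.* A history has the same probability under all grammars that agree with its record, and probability zero under the others. The grammar is therefore conditionally uniform among those that agree with the record.

An expansion returns a recorded tuple with probability at most $n/m_s=O(n/v)$. Otherwise, by symmetry, it returns a uniform unrecorded tuple.

For an evaluation, suppose that $h\le n$ tuples of the relevant level and arity are recorded, $h_z$ of them with value $z$. The output is $z$ with probability $(m_s-h_z)/(v^s-h)$. The absolute differences from $f_s/v$ sum to $O(n/v^s)$.

Finally, a clean step has only $O(n)$ symbols to avoid. Under the ideal law it fails to be clean with probability $O(n/v)$. ∎

## Appendix B. Binary rules inference from minimal sentences

We use two published inequalities.

**Spectral bound** (Lei & Rinaldo, 2015, Theorem 5.2). Let $B$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $d/n$, where $d\ge\ln n$. Then $\|B-\mathbb EB\|\le C\sqrt d$ with probability at least $1-1/n$, for an absolute constant $C$.

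**Concentration of a norm** (Bousquet, 2002, applied to linear functionals of norm one). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centred Euclidean vectors with $\|\zeta_1\|\le b$ and $\mathbb E\langle h,\zeta_1\rangle^2\le\sigma^2$ for every unit vector $h$. Put $Z=\|\sum_k\zeta_k\|$. With probability at least $1-e^{-t}$,

$$
Z\le \mathbb EZ+\sqrt{2t(n\sigma^2+2b\,\mathbb EZ)}+\frac{bt}3
\le 2\,\mathbb EZ+\sigma\sqrt{2nt}+2bt. \tag{5}
$$

*Proof of Proposition 3.* With high probability, the batches require at most $3LKv^3$ minimal sentences. A sentence is minimal with probability $p_2^{2^L-1}$, so $O(Kv^3)$ examples supply them. We may therefore assume an unlimited i.i.d. supply.

Fix a regular grammar and a level $\ell\ge2$. Suppose that the binary rules of all levels greater than $\ell$ have been recovered. In the rest of this proof, constants $C$ do not depend on $K$, and $v$ is large in terms of $K$.

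**Population rows.** The four symbols in $I,I'$ are the grandchildren of the leftmost node at level $\ell-2$. Let $\nu$ be the law of that node's symbol, and set $\nu(\bot)=0$. The joint law of $(I,I')$ is

$$
Q(i,j)=m_2^{-3}\,\nu\big(g_{\ell-1}(g_\ell(i),g_\ell(j))\big).
$$

Row $i$ vanishes if $i$ is ungrammatical, and otherwise depends only on $z=g_\ell(i)$. Hence $Q$ has rank at most $v$.

By Lemma 10, a nonzero row has mass $(1+o(1))/(vm_2)$. Let $q_z$ be this row normalized to mass one. Then $q_z(j)=(1+o(1))m_2^{-2}$ if $(z,g_\ell(j))$ is grammatical, and $q_z(j)=0$ otherwise. Each symbol $b$ counted in (R2) is the parent of $m_2$ pairs $j$. Thus, for $z\ne z'$,

$$
\|q_z\|_\infty\le\frac2{m_2^2},\qquad
\|q_z-q_{z'}\|^2\ge(1-o(1))\frac{1-f_2}{2m_2^2}\ge\Delta^2. \tag{6}
$$

**Projection.** Put $M=Kv^3Q$, whose entries are at most $CK/v$. The batch size is Poisson, so the entries of $A$ are independent, with means $1-e^{-M_{ij}}$. In particular,

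$$
\|\mathbb EA-M\|\le\|\mathbb EA-M\|_F\le CK^2.
$$

Apply the spectral bound to the bipartite graph defined by $A$. With high probability, $\|A-M\|\le C\sqrt{Kv}$.

Since $M$ has rank at most $v$, the $(v+1)$-st singular value of $A$ is at most $\|A-M\|$. Therefore

$$
\|M(\mathrm{Id}-\Pi)\|\le\|A(\mathrm{Id}-\Pi)\|+\|A-M\|\le C\sqrt{Kv}.
$$

For each $z$, the matrix $M$ has $m_2$ identical rows equal to $(1+o(1))(Kv^2/m_2)\,q_z$. Restricting the last bound to these rows gives

$$
\|(\mathrm{Id}-\Pi)q_z\|\le \frac{C}{\sqrt K\,v}\qquad\text{for every }z. \tag{7}
$$

**Trimming.** As $\sum_j\|\Pi e_j\|^2=v$, step 3 discards at most $v^{3/2}$ coordinates. Let $u_z=\sum_jq_z(j)\psi_j$. Then $\Pi q_z-u_z$ is the projection of the restriction of $q_z$ to the discarded coordinates. By (6),

$$
\|u_z-\Pi q_z\|\le 2v^{3/4}/m_2^2=o(1/v). \tag{8}
$$

**Sampling error.** Condition on $\Pi$ and on the values of $I$ in the second batch. By a Chernoff bound, with high probability every grammatical pair $i$ occurs $n_i\ge Kv/2$ times. The corresponding values of $I'$ are independent with law $q_z$, where $z=g_\ell(i)$. By (6), for every unit vector $h$,

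$$
\mathbb E\|\psi_{I'}\|^2\le\frac{2v}{m_2^2},\qquad
\mathbb E\langle h,\psi_{I'}\rangle^2\le\frac2{m_2^2}\|\Pi h\|^2\le\frac2{m_2^2}.
$$

Also, $\|\psi_{I'}-u_z\|\le2v^{-1/4}$. Apply (5) with $t=3\ln v$, and take a union bound over the pairs. With high probability, every grammatical $i$ satisfies

$$
\|\hat u_i-u_z\|\le\frac4{\sqrt K\,m_2}+O(v^{-5/4}\ln v). \tag{9}
$$

Since $\Delta=\Theta(1/v)$, equations (7)–(9) give $\|\hat u_i-q_z\|<\Delta/5$ when $K$ is a large enough constant. Estimates with the same parent are then within $2\Delta/5$ of each other. Estimates with different parents are more than $3\Delta/5$ apart. Step 5 thus recovers level $\ell$, and induction gives all levels $\ell\ge2$.

Each level-1 binary rule occurs in a minimal sentence with probability $1/(vm_2)$. The final batch contains all of them with high probability. ∎

## Appendix C. Ternary rules inference from votes

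### C.1. False candidates

*Proof of Proposition 5.* Fix a level-$\ell$ candidate $r=(z\to\tau)$. Let $\rho_g(r)$ be the probability that one example votes for $r$ relative to all the rules of $g$. We will prove

$$
\mathbb E\big[\rho_g(r)^5\,\mathbf 1\{g_\ell(\tau)\ne z\}\big]\le Cv^{-20}. \tag{10}
$$

Given (10), a union bound over candidates and sets of five examples bounds the failure probability by $Lv^4P^5\cdot Cv^{-20}=O(\ln^5v/v)$.

**Reduction to trials.** A vote involves the shape $T$ that generated the example, a shape $T'$ with the same number of leaves, and a designated ternary node $u$ of $T'$ at level $\ell-1$. It requires two things.

1. The children of $u$ have values $\tau$.
2. If $u$ is assigned the value $z$, the root of $T'$ takes the value $T(x)$, and this value is not $\bot$.

By (2), we may replace the law of $x$ by the uniform law at the cost of a constant factor. For every grammar, a given subtree with $d$ leaves takes a given value on exactly $\prod_t m_{s(t)}\le v^{d-1}$ strings, where $t$ runs over its internal nodes. Expanding that value downwards along the subtree samples these strings uniformly.

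Under the uniform law, requirement 1 therefore has probability at most $v^{-3}$. Conditionally on it, we can generate $x$ and test requirement 2 by the following *trial*.

- Expand the three symbols of $\tau$ down to the leaves, following $T'$ below $u$. If $\ell=L$, they are already leaves.
- Draw all the other leaves.
- Compute the values of the remaining nodes of $T'$, with $u$ set to $z$, and then those of $T$. Look up recorded tuples and evaluate the others.

The trial *matches* if the two root values are equal and not $\bot$. Writing $\sigma_g(T,T',u)$ for the probability of a match, we have

$$
\rho_g(r)\le Cv^{-3}\sum_{T,T',u}\sigma_g(T,T',u).
$$

The sum has a bounded number of terms. By convexity, it suffices to show for each term that

$$
\mathbb E\big[\sigma_g^5\,\mathbf 1\{g_\ell(\tau)\ne z\}\big]=O(v^{-5}). \tag{11}
$$

The left side is the probability that $r$ is false and that five independent trials on the same random grammar all match. Run these trials as one exploration of bounded length, reserving $z$ and the symbols of $\tau$.

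We claim that *if a trial matches and all its steps are clean, then $g_\ell(\tau)=z$*. Granting this, the event in (11) requires an unclean step in each trial. By Lemma 11, each trial contains one with conditional probability $O(1/v)$, whatever happened before. This gives (11).

**Proof of the claim.** Consider a clean matching trial. No node has value $\bot$. Call a symbol *free* if it was output by a draw or an evaluation in this trial. The expansions precede these steps, so cleanliness has two consequences.

- **(F1)** A node with a child of free value has a free value. Indeed, its tuple cannot have been recorded before the draws, so it was evaluated in this trial. This applies to all nodes of $T$, and to all nodes of $T'$ other than $u$.
- **(F2)** A free symbol is the value of at most one recorded tuple.

Every node of $T'$ outside the subtree at $u$ is a drawn leaf or an ancestor of one. By (F1), its value is free.

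The two roots have the same value. Descending from the root and applying (F2), we see that each internal node of $T'$ outside the subtree at $u$ has the same tuple of child values as the corresponding node of $T$. In particular, it has the same arity. Hence $T$ is obtained from $T'$ by replacing the subtree $S'$ at $u$ with some subtree $S$, and the root of $S$ has value $z$. Since $T$ and $T'$ have equally many leaves, $S$ and $S'$ cover the same interval. These conclusions are immediate if $u$ is the root.

If $\ell=L$, then $S$ consists of one internal node above the three leaves $\tau$, and $g_L(\tau)=z$.

Suppose that $\ell<L$. Call a node of $S$ *shared* if its subtree is also a subtree of $S'$, on the same leaves. We show by upward induction that every non-root node of $S$ is shared or has a free value.

Leaves are shared. For an internal non-root node, (F1) settles the case in which some child has a free value. Otherwise all its children are shared. They lie at a level greater than $\ell$, so their values were output by expansions in this trial. By cleanliness, their tuple was not recorded before this trial. If it was recorded by an evaluation, the node has a free value. If it was recorded by an expansion, these children are exactly the children of one node of $S'$, because all expansion outputs are distinct. The node is then shared. This completes the induction.

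The root of $S$ has the reserved value $z$, which is not free. By (F1), none of its children has a free value, so all of them are shared. They lie at level $\ell$ and cover all leaves of $S'$, so they are the three children of $u$. Therefore $g_\ell(\tau)=z$. ∎

### C.2. True rules

*Proof of Proposition 6.* Fix a regular grammar. Throughout, $r$ and $r'$ denote true ternary rules, and $r$ has level $\ell$.

**Occurrences.** Let $\mu_r$ be the expected number of nodes that use $r$ in one derivation. The expected number of ternary nodes at level $\ell-1$ is $p_3\langle s\rangle^{\ell-1}$. By Lemma 10,

$$
\mu_r=(1+o(1))\,p_3\langle s\rangle^{\ell-1}/N. \tag{12}
$$

Let $\omega(r,r')$ be the expected number of ordered pairs of distinct nodes that use $r$ and $r'$, respectively. Among the six children of two distinct ternary nodes, there are five none of which is an ancestor of another. Lemma 9 gives the first bound below, and the second holds because a shape has fewer than $3^L$ internal nodes:

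$$
\omega(r,r')\le Cv^{-5},\qquad \sum_{r'}\omega(r,r')\le3^L\mu_r. \tag{13}
$$

**First round.** For the analysis only, set aside the first $\lfloor\eta P\rfloor$ examples. Let $\mathcal S$ contain all true binary rules. Add to it each $r$ for which at least five of these examples were generated with exactly one ternary node, and that node used $r$. If $\mathcal R_0$ is correct, then $\mathcal S\subseteq\mathcal R_1$.

For a given $r$, one example has this property with probability at least $1/(CN)$, by Lemma 10. Choose $\alpha_\eta$ large enough that Proposition 3 applies and that $\mathbb P_g\{r\notin\mathcal S\}\le3^{-L}\eta/4$ for every $r$. Define

$$
F_r:=\sum_{r'\notin\mathcal S}\omega(r,r').
$$

By (13), $\mathbb E_gF_r\le\eta\mu_r/4$. Changing one derivation changes the membership of at most two rules in $\mathcal S$, so it changes $F_r$ by at most $Cv^{-5}$. The bounded differences inequality gives

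$$
\mathbb P_g\{F_r>\eta\mu_r/2\}\le\exp\Big(-\frac{\eta^2v^{-6}}{CPv^{-10}}\Big)\le\exp\Big(-\frac{\eta^2v}{C\ln v}\Big).
$$

With high probability, therefore, $F_r\le\eta\mu_r/2$ for all $r$ simultaneously.

**Second round.** Condition on such a set $\mathcal S$. In a new derivation, call a node *useful* if it uses $r$ and no other node uses $r$ or a rule outside $\mathcal S$. There is at most one useful node, and its presence gives a vote for $r$ relative to $\mathcal S$. The probability $\phi_r$ of such a vote is thus at least the expected number of useful nodes:

$$
\phi_r\ge\mu_r-\omega(r,r)-F_r\ge(1-\eta)\,p_3\langle s\rangle^{\ell-1}/N.
$$

The number $V_r$ of these votes among the remaining examples is binomial, with at least $(1-\eta)P$ trials. Hence

$$
\mathbb P\{V_r\le4\}\le\eta^{-4}\,\mathbb E\,\eta^{V_r}
\le\eta^{-4}\exp\big(-(1-\eta)^3p_3\langle s\rangle^{\ell-1}P/N\big).
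$$

Let $\Omega$ be the event that the grammar is regular, that $F_r\le\eta\mu_r/2$ for all $r$, and that the conclusions of Propositions 3 and 5 hold. On $\Omega$, monotonicity of votes shows that no round adds a false rule, and that $r\notin\mathcal R_2$ implies $V_r\le4$. The variables $\mathcal S$ and $V_r$ are defined without reference to Algorithm 2, so its use of the same examples causes no difficulty. Summing over the $N$ rules of level $\ell$ and using $(1-\eta)^3\ge1-3\eta$ proves (4). ∎

## Appendix D. Rare rules and the limit law

We prove Theorem 7. Until the end of Appendix D.3, assume that $c>-\infty$ and $P\le P_{\max}$.

### D.1. Occurrences of level-1 rules

Order the ternary rules of each root label uniformly at random. This defines a uniformly random injection $\theta:[v]\times[m_3]\to[v]^3$, where $y\to\theta(y,j)$ is the $j$-th ternary rule of $y$.

An example generated with this rule at the root has *ticket* $(y,j)$. Examples with a binary root have no ticket. Each example draws each of the $N$ tickets with probability $p_3/N$, and the sequence of tickets is independent of $(g,\theta)$.

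Call a ticket *rare* if it is drawn at most four times, and call its examples rare too. Let $J$ be the number of tickets drawn exactly once. Call the ticket sequence *typical* if every ticket is drawn, at most $\ln^4v$ tickets are rare, and the rare tickets have distinct labels.

**Lemma 12.** *The ticket sequence is typical with high probability, and $J$ converges in law to $\mathrm{Poisson}(e^{-c})$.*

*Proof.* Put $\lambda=p_3P/N$. Then $\lambda\le2\ln N$ and $e^{-\lambda}=O(1/(N\ln N))$. The expected number of tickets never drawn is at most $Ne^{-\lambda}=o(1)$. The expected number of rare tickets is $O(N\lambda^4e^{-\lambda})=O(\ln^3v)$.

Two given tickets are both rare only if they are drawn at most eight times in total. This has probability $O(\lambda^8e^{-2\lambda})=O(\ln^6v/N^2)$. There are at most $N^2/v$ pairs of tickets with a common label. Markov's inequality now gives typicality.

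For fixed $k$, write $(a)_k$ for the falling factorial. Then

$$
\mathbb E(J)_k=(N)_k(P)_k\Big(\frac{p_3}N\Big)^k\Big(1-\frac{kp_3}N\Big)^{P-k}
=(1+o(1))(N\lambda e^{-\lambda})^k\longrightarrow e^{-kc}.
$$

These are the factorial moments of the stated Poisson law. ∎

### D.2. Parses of rare examples

From now on, $W_x$ is computed with the true rules of levels $2,\dots,L$. For a rare example $(x_\mu,y_\mu)$, let $\mathcal T_\mu$ be the set of triples $\tau$ with $W_{x_\mu}(\tau)>0$ that are either ungrammatical at level 1 or the triple of a rare ticket.

**Lemma 13.** *Condition on a typical ticket sequence. There is a coupling with independent copies $\mathcal C_\mu$ of the set in Definition 2, one per rare example, such that with probability $1-O(\ln^8v/v)$ the following hold for all rare examples.*

- *(a) The sentence $x_\mu$ has only one derivation from $y_\mu$.*
- *(b) There is a bijection from $\mathcal T_\mu$ to $\mathcal C_\mu$ under which $W_{x_\mu}$ is proportional to $w$.*
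- *(c) Apart from the triple of the example's own ticket, every element of $\mathcal T_\mu$ is ungrammatical and belongs to no other $\mathcal T_{\mu'}$.*

*Proof.* We generate only the rare examples, by an exploration of length $n=O(\ln^4v)$.

Reserve the labels of the rare tickets, and expand each of them once with arity three. As the labels are distinct, this gives the triples of these tickets their correct joint law given $g$. For each rare example, independently draw a shape $T_\mu$ from $\pi$ conditioned on a ternary root. Expand the triple of its ticket along $T_\mu$.

Next, for each rare example, go through the blocks not in $T_\mu$ in order of increasing height. If a child of the block has value $\bot$, so does the block. Otherwise evaluate its tuple of child values.

We must check that, while all steps are clean, this tuple is unrecorded. Within one example, no symbol is the value of two different leaves or blocks. Across examples, a symbol is repeated only at levels $0$ and $1$ of the generating derivations of examples with the same ticket.

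A block not in $T_\mu$ has a child that is not a level-1 node of $T_\mu$. This is clear if its children lie at level $2$ or below in the tree. If it is a whole shape, it holds because the shape differs from $T_\mu$. Its tuple therefore contains a symbol that occurs in no other example. Within the example, the tuple determines the children and hence the block. So the tuple differs from that of every other block of every rare example, including the generating blocks. In particular, it is unrecorded.

Now give each block not in $T_\mu$ an independent open or closed state, as in Definition 2. This defines independent sets $\mathcal C_\mu$. Each state is used in at most one evaluation. By Lemma 11, we can couple the steps one at a time so that, with probability $1-O(n^2/v)$, all steps are clean and each evaluated block has a value other than $\bot$ exactly when it is open.

On this event, a shape other than $T_\mu$ has value $\bot$ or an unreserved symbol. This proves (a).

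A shape $T'\neq T_\mu$ with a ternary root produces a level-1 triple exactly when its proper sub-blocks are all open. We have shown that no other shape of any rare example produces this triple. In particular, it is not the triple of a rare ticket. It belongs to $\mathcal T_\mu$ exactly when it is ungrammatical, that is, when $T'$ is closed. This proves (c), and gives the bijection in (b) once $T_\mu$ is paired with its own triple.

Finally, the triple $\tau$ produced by $T'\in\mathcal C_\mu$ satisfies

$$
W_{x_\mu}(\tau)=\frac{m_3}{p_3}\,v^{1-|x_\mu|}\,w(T'),
$$

which completes (b). ∎

### D.3. Proof of Theorem 7

**No learner does better.** Give the learner, in addition to the examples, the following information:

- all rules except the level-1 ternary rules;
- the tickets of all examples;
- the triples of all tickets drawn at least twice.

This can only increase the optimal success probability. The revealed rules fix the names of all hidden symbols.

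For a typical ticket sequence, what remains unknown is the triples $\tau_1,\dots,\tau_J$ of the tickets drawn once. Their labels are distinct, so exact recovery is equivalent to finding this sequence. Let $x_1,\dots,x_J$ be the corresponding sentences.

Since $\theta$ is a uniform injection, the prior on $(\tau_1,\dots,\tau_J)$ is uniform over sequences of distinct unrevealed triples. The posterior on these sequences is proportional to $\prod_jW_{x_j}(\tau_j)$.

On the event of Lemma 13, the unrevealed triples with $W_{x_j}>0$ form exactly the set $\mathcal T_j$, and these sets are pairwise disjoint. The posterior is then a product measure, and its largest atom is $\prod_j\beta(\mathcal C_j)$. The optimal informed learner outputs a largest atom. By Lemma 12 and the continuity of $\kappa$, its success probability is

$$
\mathbb E\prod_{j\le J}\beta(\mathcal C_j)+o(1)=\mathbb E(1-\kappa)^J+o(1)\longrightarrow\exp(-\kappa e^{-c}). \tag{14}
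$$

**Algorithm 1 does as well.** Apply Proposition 6 with $\eta=1/10$. For large $v$ we have $p_3P/N\ge\ln N$. Hence, for $\ell\ge2$,

$$
\mathbb E[D_\ell\mathbf 1_\Omega]\le10^4N^{1-0.7\langle s\rangle}=o(1).
$$

With high probability, $\mathcal R_2$ thus contains every rule except possibly some level-1 ternary rules. In the third round, each example with a ticket votes for the rule of that ticket. So $\mathcal R_3$ contains only true rules, and every missing rule has a rare ticket.

Intersect this event with those of Lemmas 12 and 13. By (a), the orphans are exactly the examples generated with a missing rule. Every missing rule has at least one example, and different missing rules have different labels. For an orphan $\mu$, the triples allowed in step 4 that have $W_{x_\mu}>0$ form the set $\mathcal T_\mu$, by (c).

If a missing rule has two or more examples, then (c) shows that the product in step 4 is positive only at its true triple. The rule is recovered.

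If a missing rule has one example, step 4 maximizes $W_{x_\mu}$ over $\mathcal T_\mu$. The informed learner does the same, and we may couple their uniform tie-breaking.

Outside an event of probability $o(1)$, Algorithm 1 therefore succeeds whenever the informed learner does. Together with (14), this proves the theorem for $c>-\infty$ and $P\le P_{\max}$.

The optimal success probability is nondecreasing in $P$, which gives the case $c=-\infty$. For $P>P_{\max}$, Algorithm 1 uses $P_{\max}$ examples. This sample size corresponds to $c=+\infty$, so the success probability tends to one. ∎

### D.4. The ambiguity constant at depth two

Describe a shape with a ternary root by the arities of its three children. Lengths $6$ and $9$ each admit one such shape, and contribute nothing to $\kappa$. Lengths $7$ and $8$ each admit three shapes of equal weight. If $B_1,B_2$ indicate whether the two shapes other than $T$ lie in $\mathcal C$, then

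$$
1-\beta(\mathcal C)=\tfrac12(B_1+B_2)-\tfrac13B_1B_2.
$$

At length $7$, each shape has probability $p_2^2p_3$. For $T=232$, both indicators have mean $\xi$. For $T=223$ or $T=322$, their means are $\xi$ and $f_2\xi$. In all three cases $\mathbb E[B_1B_2]=\xi^2$. The total contribution is $p_2^2p_3\,\xi(2+f_2-\xi)$.

In the same way, length $8$ contributes $p_2p_3^2\,\xi(2+f_3-\xi)$. The sum is (3).

## Appendix E. Root classification

*Proof of Theorem 8.*

**Upper bound.** Apply Proposition 6 with $\eta=\varepsilon/3$. We may assume $\alpha>\alpha_\eta$, since smaller values are covered by enlarging $C_\varepsilon$.

Let $p(x,y)$ be the law of an example. On $\Omega$, let $\hat p(x,y)$ be the probability of generating $(x,y)$ by a derivation that uses only rules of $\mathcal R_3$. Then $\hat p\le p$, and $\hat y(x)$ maximizes $\hat p(x,\cdot)$. By (12) and a union bound over the missing rules,

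$$
\delta:=\sum_{x,y}\big(p(x,y)-\hat p(x,y)\big)\le\frac CN\sum_{\ell=1}^LD_\ell .
$$

The accuracy of $\hat y$ satisfies

$$
\sum_xp(x,\hat y(x))\ge\sum_x\max_y\hat p(x,y)\ge\sum_x\max_yp(x,y)-\delta .
$$

The last sum is the Bayes accuracy. By (4),

$$
\mathcal E\le\mathbb E[\delta\mathbf 1_\Omega]+\mathbb P\{\Omega^c\}\le C_\varepsilon e^{-(1-\varepsilon)p_3\alpha}+o(1).
$$

**Lower bound.** Every sentence makes a nonnegative contribution to the excess error. A sentence of length $3^L$ has only one possible shape, so the Bayes classifier makes no error on it. Hence $\mathcal E$ is at least the probability that a test sentence has length $3^L$ and is misclassified.

This length has probability $p_3^{(3^L-1)/2}$. Condition on it, and use the tickets of Appendix D.1. The test ticket is uniform, and it is absent from the training set with probability $(1-p_3/N)^P$.

Reveal all rules except the level-1 ternary rules, together with the training tickets and their triples. Given this information and the training set, the triple of any absent ticket is uniform among the unrevealed triples. The law of the test sentence is therefore the same for all absent tickets.

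Let $x'$ have this law. The conditional probability that the test ticket is absent and the prediction is correct is

$$
\frac1N\sum_{\text{absent }(y,j)}\mathbb P\{\hat y(x')=y\}\le\frac{m_3}N=\frac1v .
$$

It follows that every learner has

$$
\mathcal E\ge p_3^{(3^L-1)/2}\Big[\Big(1-\frac{p_3}N\Big)^P-\frac1v\Big].
$$

Setting $P=\lfloor\alpha N\rfloor$ and letting $v\to\infty$ completes the proof. ∎
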